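\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\bm{I}}
\newcommand{\K}{\bm{K}}
\newcommand{\X}{\bm{X}}
\newcommand{\xv}{\bm{x}}
\newcommand{\xvi}{\bm{x_i}}
\newcommand{\xsv}{\bm{x^*}}
\newcommand{\yv}{\bm{y}}
\newcommand{\yc}{\bm{y}_c}
\newcommand{\yb}{\bar{y}}
\newcommand{\rv}{\bm{r}}
\newcommand{\uv}{\bm{u}}
\newcommand{\ksv}{\bm{k}^*}
\newcommand{\fhv}{\bm{\hat{f}}}
\newcommand{\fhs}{\hat{f}^*}
\newcommand{\dkv}{\bm{\Delta k}}
\newcommand{\dktwo}{\Delta k_2}
\newcommand{\dktwobar}{\overline{\Delta k_2}}
\newcommand{\smin}{s_{\min}}
\newcommand{\sminbar}{\overline{s_{\min}}}

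\title{Comparing to the Sample Mean Gives a Short Proof\\ of the Generalization Bound for Changing Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Allerbo's bound on the out-of-sample error of kernel gradient flow with a kernel that changes during training. The part of the bound that depends on the kernel turns out to be a deterministic bound on the distance between the prediction and the mean response. This follows from two derivatives and the Cauchy--Schwarz inequality, with no reference to the true function or the noise. The triangle inequality then gives the generalization bound, without the original smoothness assumption and with an additive constant that is no larger. We also determine where the expectations in the bound must be placed, find the best possible additive constant, and extend the result to finite learning rates.
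\end{abstract}

\section{Introduction}
Kernel regression can be solved by gradient descent, and nothing forces the kernel to stay the same between iterations. \citet{allerbo2023changing} used this freedom to shrink the bandwidth during training, and observed double descent and benign overfitting. His analysis rests on one generalization bound, Theorem 1 of that paper. It has three terms: one for the remaining training error, one for the mismatch between out-of-sample and in-sample kernel evaluations, and a constant.

The original proof, which is the only one we know of, splits the error at the mean of the \emph{fitted values}. That point moves with the kernel and the training time, so both pieces need their own chain of estimates. The second chain expands every fitted value into signal, noise and residual, bounds these termwise, applies the mean value theorem, and passes from the $\ell_1$ norm to the $\ell_2$ norm.

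In this note, we split at the mean of the \emph{responses}, $\yb$, which does not move. The out-of-sample prediction plus the mean residual equals $\yb$ when training starts, and it changes only through the kernel mismatch, $\dkv$. With $\fhs$ the prediction and $\rv$ the residual vector, this reads
\begin{equation}
\label{eq:identity}
\fhs(t)-\yb=-\frac1n\sum_{i=1}^n r_i(t)+\int_0^t\dkv(\tau)^\top\rv(\tau)\,d\tau.
\end{equation}
The right-hand side is linear in the residuals, so their decay gives the first two terms of the bound at once. The third term is the error of $\yb$, which has nothing to do with training.

The \textbf{contributions} of this note are the following:
\begin{itemize}[leftmargin=6mm]
\item
We prove the bound by \emph{one deterministic chain of two inequalities}. The proof needs no auxiliary lemma, no mean value theorem and \emph{no regularity of the true function}, and it allows the kernel to be chosen from the responses.
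\item
We make the \emph{role of the expectation} in the bound precise, and show that the \emph{best additive constant} is the expected error of the sample mean.
\item
We show that the same argument covers \emph{gradient descent with a finite learning rate}.
\end{itemize}

Appendix \ref{sec:proofs} contains the proofs. That of the main theorem comes first and uses none of the other results.

\section{Related Work}
\label{sec:rel_work}
\textbf{Kernel gradient descent}: For a constant kernel, generalization under early stopping has been analyzed by, among others, \citet{yao2007early} and \citet{raskutti2014early}. The bound for changing kernels, and the quantities in it, are due to \citet{allerbo2023changing}. We keep two ideas from his proof: applying Cauchy--Schwarz to the kernel mismatch and the residual, and controlling the residual by the smallest eigenvalue. What we add is the comparison to $\yb$, which separates the dynamics from the statistical model and makes his second chain of estimates unnecessary.

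\textbf{Decay of the residual}: Bounding the solution of a time-varying linear system by the integral of an extreme eigenvalue is classical \citep{wazewski1948limitation}. Allerbo states this as a lemma, adapted from \citet[Theorem 8.2]{rugh1996linear} and proved with Gr\"onwall's inequality. We get it in one line from the usual integrating factor, as \citet{du2019gradient} do for wide neural networks.

\textbf{Integrals along the training path}: Out-of-sample predictions have been written as time integrals of a changing kernel by \citet{domingos2020every} and \citet{atanasov2021neural}. \citet{litman2026theory} compare the displacement of test predictions to linear functions of the displacement of training predictions. Equation \ref{eq:identity} is an elementary formula of this type, in which the linear function is the average.

\section{Kernel Gradient Flow with a Changing Kernel}

\subsection{Notation and Assumptions}
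Fix training covariates $\X=[\bm{x_1},\dots,\bm{x_n}]^\top\in\R^{n\times d}$ and a new point $\xsv\in\R^d$. Let $\yv\in\R^n$ hold the responses, let $\bm{1}\in\R^n$ be the vector of ones, and put $\uv:=\bm{1}/n$. Then $\yb=\uv^\top\yv$ and $\|\uv\|_2=1/\sqrt n$.

The kernel in use at time $\tau$, $k_\tau$, enters through the matrix $\K(\tau)=[k_\tau(\xvi,\bm{x_j})]_{i,j}$ and the vector $\ksv(\tau)=[k_\tau(\xsv,\xvi)]_i$. We assume that $\K(\tau)$ is symmetric and positive semi-definite, PSD. For the flow below to be defined, $\K$ and $\ksv$ are taken to be locally integrable in $\tau$, which allows jumps in the bandwidth. Both may depend on $\yv$, measurably so whenever we take expectations.

\subsection{Introducing the Flow}
Kernel gradient flow, KGF, moves the fitted values, $\fhv\in\R^n$, and the prediction at $\xsv$, $\fhs\in\R$, according to
\begin{equation}
\label{eq:flow}
\frac{d\fhv}{d\tau}=\K\rv,\qquad \frac{d\fhs}{d\tau}=(\ksv)^\top\rv,\qquad\text{where }\rv:=\yv-\fhv.
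\end{equation}
The solution is absolutely continuous on bounded intervals, and derivatives are understood almost everywhere.

All $n+1$ predictions start at a common value $c\in\{0,\yb\}$, and we write $\yc:=\yv-c\bm{1}=\rv(0)$. Choosing $c=\yb$ is the same as training on centered responses and restoring the mean afterwards. \citet{allerbo2023changing} works under the convention $\yb=0$, where the two choices agree and $\yc=\yv$.

\subsection{Generalization Properties of KGF}
\begin{thm}~\\
\label{thm:main}
Let $\smin(\tau)$ be the smallest eigenvalue, and thus the smallest singular value, of $\K(\tau)$. Put $\dkv(\tau):=\ksv(\tau)-\K(\tau)\uv$ and $\dktwo(\tau):=\sqrt n\,\|\dkv(\tau)\|_2$. For $t>0$, define
\begin{equation*}
\sminbar(t):=\frac1t\int_0^t\smin(\tau)\,d\tau,\qquad
\dktwobar(t):=\frac{\int_0^t\dktwo(\tau)\|\rv(\tau)\|_2\,d\tau}{\int_0^t\|\rv(\tau)\|_2\,d\tau},
\end{equation*}
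with $0/0:=0$. Then, for every $\yv\in\R^n$,
\begin{equation}
\label{eq:det}
\left|\fhs(t)-\yb\right|\leq B(t):=\left(e^{-t\cdot\sminbar(t)}+\dktwobar(t)\cdot\int_0^te^{-\tau\cdot\sminbar(\tau)}d\tau\right)\cdot\frac{\|\yc\|_2}{\sqrt n}.
\end{equation}

Suppose further that $y_i=f(\xvi)+\varepsilon_i$, where $f$ is any function and $\E|\varepsilon|:=\frac1n\sum_{i=1}^n\E|\varepsilon_i|<\infty$. Then
\begin{equation}
\label{eq:const}
C_0:=\E\left|\yb-f(\xsv)\right|\leq C:=\left|f(\xsv)-\frac1n\sum_{i=1}^nf(\xvi)\right|+\E|\varepsilon|,
\end{equation}
and
\begin{equation}
\label{eq:exp}
\E\left|\fhs(t)-f(\xsv)\right|\leq\E B(t)+C_0\leq \E B(t)+C.
\end{equation}
If the responses are centered, $\yb\equiv0$, then moreover, for every realization of the noise,
\begin{equation}
\label{eq:path}
\left|\fhs(t)-f(\xsv)\right|\leq B(t)+C.
\end{equation}
\end{thm}

\begin{remark}
The vector $\K\uv$ is the average of the $n$ in-sample kernel vectors, so $B(t)$ is exactly the expression in Theorem 1 of \citet{allerbo2023changing}. As required there, $C$ is determined by $f$, $\X$, $\xsv$ and $\E|\varepsilon|$ alone. The original proof assumes that $f$ has bounded derivatives, and its constant equals $\frac1n\sum_{i=1}^n|f(\xsv)-f(\xvi)|+\E|\varepsilon|$, which is at least $C$.
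\end{remark}

The original inequality is printed as $\E|\fhs(t)-f(\xsv)|\leq B(t)+C$. Since $B(t)$ depends on the noise through $\yv$, this needs an interpretation. There are two consistent ones, and Theorem \ref{thm:main} gives both.
\begin{itemize}[leftmargin=.5cm]
\item
With the centered responses \textbf{held fixed on both sides}, it is Equation \ref{eq:path}. The original proof treats them in this way when it removes the expectation from functions of $\yv$.
\item
With the responses \textbf{averaged on both sides}, it is Equation \ref{eq:exp}.
\end{itemize}
No strength is lost by not mixing the two, because the mixed statement is false.

\begin{prop}~\\
\label{thm:mixed}
There are $\X$, $\xsv$ and centered Gaussian responses, with $f=0$, for which no finite constant $C'$ makes
\begin{equation*}
\E\left|\fhs(t)-f(\xsv)\right|\leq B(t)+C'\quad\text{almost surely}
\end{equation*}
hold for all $t>0$ and all non-negative, translation-invariant PSD kernels that are constant in time.
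\end{prop}

\subsection{The Best Additive Constant}
The sample mean is more than a convenient point of comparison: its error is the smallest constant that the bound can have.

\begin{prop}~\\
\label{thm:best}
Let $\xsv,\bm{x_1},\dots,\bm{x_n}$ be distinct, and fix $f$ and the distribution of the noise as in Theorem \ref{thm:main}. If $\E|\fhs(t)-f(\xsv)|\leq\E B(t)+C'$ for all $t>0$ and all non-negative PSD kernels, then $C'\geq C_0$.
\end{prop}

This also shows what the bound can be used for. A small $B(t)$ rules out extreme predictions between the observations. However, the bound is never below $C_0$, so by itself it cannot show that KGF predicts better than $\yb$ does.

\subsection{Finite Learning Rates}
With learning rate $\eta>0$, and with $\K_j$ and $\ksv_j$ in iteration $j=0,1,\dots$, kernel gradient descent replaces Equation \ref{eq:flow} by
\begin{equation*}
\fhv_{j+1}=\fhv_j+\eta\K_j\rv_j,\qquad\fhs_{j+1}=\fhs_j+\eta(\ksv_j)^\top\rv_j,\qquad\text{where }\rv_j:=\yv-\fhv_j.
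\end{equation*}
The initialization is unchanged.

\begin{prop}~\\
\label{thm:discrete}
Suppose that the eigenvalues of every $\K_j$ lie in $[0,1/\eta]$. Put $\dkv_j:=\ksv_j-\K_j\uv$ and $S_j:=\eta\sum_{l<j}\smin(\K_l)$. Then, for $m\geq1$, all conclusions of Theorem \ref{thm:main} hold with $\fhs(t)$ replaced by $\fhs_m$ and $B(t)$ replaced by
\begin{equation*}
B_m:=\left(e^{-S_m}+\frac{\sum_{j<m}\sqrt n\,\|\dkv_j\|_2\|\rv_j\|_2}{\sum_{j<m}\|\rv_j\|_2}\cdot\eta\sum_{j<m}e^{-S_j}\right)\cdot\frac{\|\yc\|_2}{\sqrt n}.
\end{equation*}
\end{prop}

\begin{remark}
If $k(\xv,\xv)=1$, then $\K_j$ has trace $n$, so $\eta\leq1/n$ suffices. This covers the real-data experiments of \citet{allerbo2023changing}, where $\eta=0.01$ and $n\leq100$.
\end{remark}

\section{Conclusions}
We reduced the generalization bound for changing kernels to a deterministic statement: the prediction stays within $B(t)$ of the mean response. This shortens the proof, removes the smoothness assumption, gives the best additive constant, and carries over to finite learning rates. Proving that a decreasing bandwidth improves on the sample mean calls for a bound of a different form, which we have not attempted.

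\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]~\\
Write $S(\tau):=\tau\cdot\sminbar(\tau)=\int_0^\tau\smin$. Since $d\rv/d\tau=-\K\rv$, and $\K-\smin\I$ is symmetric and PSD,
\begin{equation*}
\frac{d}{d\tau}\left(\fhs+\uv^\top\rv\right)=\dkv^\top\rv,\qquad
\frac{d}{d\tau}\left(e^{2S}\|\rv\|_2^2\right)=-2e^{2S}\,\rv^\top(\K-\smin\I)\rv\leq0.
\end{equation*}
The first function starts at $c+(\yb-c)=\yb$, which gives Equation \ref{eq:identity}. The second starts at $\|\yc\|_2^2$, which gives $\|\rv\|_2\leq e^{-S}\|\yc\|_2$. By Cauchy--Schwarz and the definition of $\dktwobar$,
\begin{equation*}
\left|\fhs(t)-\yb\right|
=\left|-\uv^\top\rv(t)+\int_0^t\dkv^\top\rv\,d\tau\right|
\leq\frac1{\sqrt n}\left(\|\rv(t)\|_2+\dktwobar(t)\int_0^t\|\rv\|_2\,d\tau\right)
\leq B(t).
\end{equation*}
This is Equation \ref{eq:det}. Equation \ref{eq:const} follows from $\yb=\frac1n\sum_if(\xvi)+\frac1n\sum_i\varepsilon_i$. Finally, Equation \ref{eq:det} implies
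\begin{equation*}
\left|\fhs(t)-f(\xsv)\right|\leq B(t)+\left|\yb-f(\xsv)\right|.
\end{equation*}
Taking expectations gives Equation \ref{eq:exp}. If $\yb\equiv0$, the last term is not random and thus equals $C_0\leq C$, which gives Equation \ref{eq:path}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:mixed}]~\\
Take $d=1$, $n=2$, $x_1=1$, $x_2=-1$, $x^*=1/2$, $f=0$ and $\yv=\bm{\varepsilon}=(\xi,-\xi)^\top$, with $\xi$ standard normal. For $\omega\in(0,\pi)$, the kernel
\begin{equation*}
k(x,x')=\tfrac12\left(1+\cos(\omega(x-x'))\right)=\tfrac12\left(1+\cos\omega x\cos\omega x'+\sin\omega x\sin\omega x'\right)
\end{equation*}
is non-negative, translation-invariant and PSD. We have $k(x_1,x_2)=\cos^2\omega$, so $\K\yv=\sin^2\omega\cdot\yv$ and $\rv(\tau)=e^{-\tau\sin^2\omega}\yv$. Furthermore,
\begin{equation*}
(\ksv)^\top\yv=\tfrac{\xi}{2}\left(\cos\tfrac\omega2-\cos\tfrac{3\omega}2\right)=\xi\sin\omega\sin\tfrac\omega2,
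\qquad\text{and hence}\qquad
\fhs(t)=\frac{1-e^{-t\sin^2\omega}}{2\cos(\omega/2)}\cdot\xi.
\end{equation*}
As the kernel is constant in time, $B(t)=b\cdot|\xi|$ for a finite, non-random $b=b(\omega,t)$. Since $|\xi|$ is arbitrarily small with positive probability, the inequality in the proposition would imply
\begin{equation*}
\frac{1-e^{-t\sin^2\omega}}{2\cos(\omega/2)}\cdot\E|\xi|\leq C'
\end{equation*}
for all $t$ and $\omega$. Letting first $t\to\infty$ and then $\omega\to\pi$, the left-hand side tends to infinity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:best}]~\\
Let $k(\xv,\bm{x'})=\bm{\varphi}(\xv)^\top\bm{\varphi}(\bm{x'})$, where $\bm{\varphi}(\xvi)$ is the $i$th standard basis vector of $\R^n$, and $\bm{\varphi}=\uv$ at all other points. This kernel is non-negative and PSD, with $\K=\I$ and $\ksv=\uv$. Thus $\dkv=\bm{0}$ and $\E B(t)=e^{-t}\,\E\|\yc\|_2/\sqrt n$, where $\E\|\yc\|_2\leq\E\|\yv\|_2<\infty$. By Equation \ref{eq:det} and the assumption,
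\begin{equation*}
C_0\leq\E\left|\yb-\fhs(t)\right|+\E\left|\fhs(t)-f(\xsv)\right|\leq2\,\E B(t)+C'.
\end{equation*}
Letting $t\to\infty$ gives $C_0\leq C'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:discrete}]~\\
We have $\rv_{j+1}=(\I-\eta\K_j)\rv_j$ and $\|\I-\eta\K_j\|_2=1-\eta\smin(\K_j)\leq e^{-\eta\smin(\K_j)}$, so $\|\rv_j\|_2\leq e^{-S_j}\|\yc\|_2$. The sequence $\fhs_j+\uv^\top\rv_j$ starts at $\yb$ and has increments $\eta\,\dkv_j^\top\rv_j$. Hence
\begin{equation*}
\left|\fhs_m-\yb\right|=\Big|-\uv^\top\rv_m+\eta\sum_{j<m}\dkv_j^\top\rv_j\Big|
\leq\frac{\|\rv_m\|_2}{\sqrt n}+\eta\sum_{j<m}\|\dkv_j\|_2\|\rv_j\|_2\leq B_m.
\end{equation*}
The remaining conclusions of Theorem \ref{thm:main} used the flow only through Equation \ref{eq:det}, so they follow as before.
\end{proof}

\end{document}
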